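# Using dynamic extensions to transform exactly controllable linear systems into pure transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear systems can be turned into decoupled transport equations with one common delay by a dynamic extension and a static, possibly unbounded, feedback of the extended state. For systems on Hilbert spaces with an admissible control operator, this is possible if and only if the system is exactly controllable. Every delay above the minimal control time can be obtained, none below it, and the extension can be given any exponential decay rate. If unactuated transport equations are admitted as well, the condition becomes null controllability together with quasi-contractivity in an equivalent norm, which covers the heat equation. Moreover, an exactly controllable plant can be given the dynamics of any target system with the same input space, provided the input map of the target is bounded below at a time exceeding the plant's control time. Examples show that, in general, the minimal time is not attained, the extension is necessarily exogenous, and no channel can have a delay below the minimal control time.

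## 1 Introduction

In finite dimensions, every controllable linear system with independent inputs is static feedback equivalent to decoupled integrator chains [2]. Appending integrators makes all chains equally long, so that only the number of inputs survives a dynamic extension (see [10] for the comparison of systems by their controllability indices). For distributed-parameter systems, the transport equation takes the place of the integrator chain, but normal forms of this kind are known for special classes only. Controller forms for hyperbolic systems with one input go back to [17] (see also [22]). Several inputs are treated in [5] for uncoupled transport equations with a boundary ODE, where the resulting form may involve predictions of the input. A strict-feedback form for exactly controllable, fully boundary actuated hyperbolic systems is derived in [7]. For generators with a Riesz basis of eigenvectors, [9] gives conditions for static equivalence to a rapidly decaying system.

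Dynamic extensions were brought into this setting by Gehring, Deutscher and Irscheid [8], building on [15]. They append transport equations to a fully boundary actuated hyperbolic system on an interval until all components travelling in the same direction share one delay. This yields input-output decoupling and, under a rank condition, target systems with arbitrary in-domain couplings. The construction relies on characteristics and on a Volterra transformation. It is asked in [8] how dynamic extensions should be introduced for PDEs in general, parabolic ones included, what they can achieve, and how they relate to endogenous and exogenous feedback.

This paper addresses these questions for linear systems on Hilbert spaces with an admissible control operator. Theorem 1 shows that a complete homogenization into decoupled transport equations is possible precisely for the exactly controllable systems. With additional unactuated channels, it is possible precisely for the null controllable, quasi-contractive ones. The infimal delay is the respective minimal control time. Theorem 2 replaces the transport equations by any target that stores its input for longer than this time. No assumption is made on the spectrum, the spatial dimension or the number of inputs, so that underactuated networks and multidimensional wave and heat equations are included whenever they are controllable in the required sense. To the best of the author's knowledge, no normal form of this generality was available. The closest analogue, for one input and a diagonal generator, is the completion of a family of exponentials to a Riesz basis [18].

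The main device is to average open-loop controls over their starting time. It is combined with two classical ideas. The first is to view the state as a trajectory modulo its past and future [6, 13]. The second is the shift-operator proof of the operator Fejér–Riesz theorem [16].

Section 2 states the problem. The transport form is derived in Section 3 and used in Section 4 to assign general closed-loop dynamics. Section 5 contains an explicit example and two counterexamples.

*Notation:* All spaces are separable Hilbert spaces over the same field, $\mathbb R$ or $\mathbb C$. Functions on subintervals of $\mathbb R$ are extended by zero. The delay operator is $S_\tau f=f(\cdot-\tau)$, and $f^{[t]}(z)=f(t-z)$, $z>0$, is the history of $f$ at time $t$. Positive constants $c$, $C$ may change from line to line.

## 2 Problem statement

Consider a plant $\Sigma$ given by
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in X,\quad u(t)\in U. \tag{1}$$
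Here, $A$ generates a strongly continuous semigroup $\mathbb T$. The possibly unbounded operator $B$ is admissible, i.e., $\Phi_tu=\int_0^t\mathbb T_{t-s}Bu(s)\,ds$ is bounded from $L^2(0,t;U)$ to $X$ (see [20]). A *solution* is a pair $(x,u)$, with $x$ continuous and $u\in L^2_{\rm loc}$, such that
$$x(s+t)=\mathbb T_tx(s)+\Phi_tu(s+\cdot),\qquad t\ge 0. \tag{2}$$
The plant is *exactly controllable* in time $T_0$ if $\Phi_{T_0}$ is onto. It is *null controllable* in time $T_0$ if $\operatorname{ran}\mathbb T_{T_0}\subset\operatorname{ran}\Phi_{T_0}$. In either case, the null control of minimal norm is a bounded linear function of the initial state. The plant is called *quasi-contractive* if $\|\mathbb T_t\|\le e^{\alpha t}$ for some $\alpha$ and some equivalent Hilbert norm.

An *output* is a linear rule that assigns a signal $y$ to each solution on $[0,\infty)$, commutes with left shifts and satisfies
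$$\|y\|_{L^2(0,t)}\le C_t\big(\|x(0)\|+\|u\|_{L^2(0,t)}\big),\qquad t>0. \tag{3}$$
This is the usual notion for well-posed linear systems.

An output $v$ with values in $V$ is *invertible* if, for $x(0)=0$ and every $t>0$, the map $u\mapsto v$ is a bijection from $L^2(0,t;U)$ onto $L^2(0,t;V)$. Input and output can then be exchanged [19, Sec. 6.3]: the pairs $(x,v)$ are the solutions of another system of the form (1), of which $u$ is an invertible output. The two transfer functions are mutually inverse on a right half-plane, so $V$ is isomorphic to $U$.

Passing from $u$ to such a new input $v$ is what is meant by a *static state feedback*. In finite dimensions, it reads $u=Fx+Gv$ with $G$ invertible. In general, it may involve boundary values of the state.

A *dynamic extension* of $\Sigma$ is a system
$$\dot w(t)=A_cw(t)+B_cy(t),\qquad w(t)\in W, \tag{4}$$
of the form (1) that is driven by an output $y$ of $\Sigma$. It has *decay rate* $\omega$ if the growth bound of its semigroup is less than $-\omega$.

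**Definition 1.** A target system $\bar\Sigma$ of the form (1), with state $\bar x\in\bar X$ and input $\bar u$, *can be assigned* to $\Sigma$ if there are a dynamic extension, a static feedback of the extended state $(x,w)$ and an isomorphism $\Theta:X\times W\to\bar X$ such that the closed loop, written in the coordinates $\bar x=\Theta(x,w)$, is $\bar\Sigma$.

The initial states of plant and controller are thus arbitrary and independent. The basic target is the transport system $\mathcal T_T(U,Z)$,
$$\partial_t\chi(z,t)=-\partial_z\chi(z,t),\quad z\in(0,T),\qquad \chi(0,t)=(v(t),0)\in U\times Z, \tag{5}$$
with state space $L^2(0,T;U\times Z)$. All channels are decoupled and have the delay $T$. Those in $Z$ are unactuated and vanish for $t\ge T$. If $Z=\{0\}$, the system is denoted by $\mathcal T_T(U)$.

The design takes three steps.

1. The solutions of the plant are parametrized by a free signal, with memory $T$.
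2. The part of this memory that is not contained in the plant state is realized as a dynamic extension. This gives (5).
3. The transport system is extended further to obtain a given target.

**Remark 1.** In [8], one part of the extension precedes the plant and delays its input, while another part is driven by its outgoing boundary values. The extension (4) is of the second kind. Input delays turn out not to be needed. △

## 3 Dynamic extension for homogenizing control delays

The problem is first reduced to finding maps between spaces of trajectories. Such a map is obtained by averaging in Section 3.2 and is modified in Section 3.3 to make the extension stable. The result is stated in Section 3.4.

### 3.1 Preliminary reduction

Four classical facts are used. The second and third follow from the Wold decomposition of the cogenerator and hold for real spaces, too.

* **(F1)** [21] Let $\mathbb S$ be a strongly continuous semigroup on $W$, and let $\Gamma:L^2(0,\infty;Y)\to W$ be bounded with $\Gamma S_t=\mathbb S_t\Gamma$. Then $w(t)=\mathbb S_tw(0)+\Gamma(1_{(0,t)}y^{[t]})$ describes the solutions of a system (4) with admissible $B_c$.
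* **(F2)** [3] A closed subspace of $L^2(0,\infty;U)$ that is invariant under $S_t$, $t\ge0$, is the range of an isometry $J:L^2(0,\infty;Y)\to L^2(0,\infty;U)$ with $JS_t=S_tJ$, for some $Y$.
* **(F3)** [13, Ch. II] Let $S_t$ be a strongly continuous unitary group on $\mathcal B$. Let $\mathcal B_+$ be a closed subspace with $S_t\mathcal B_+\subset\mathcal B_+$ for $t\ge0$, $\bigcap_tS_t\mathcal B_+=\{0\}$ and $\bigcup_tS_t\mathcal B_+$ dense. Then, for some $V$, there is a unitary map $L^2(\mathbb R;V)\to\mathcal B$ that commutes with the shifts and maps $L^2(0,\infty;V)$ onto $\mathcal B_+$.
* **(F4)** [4] A strongly continuous semigroup whose orbits are all square integrable is exponentially stable.

Say that $\bar\Sigma$ *covers* $\Sigma$ if there are a bounded surjection $\Pi:\bar X\to X$ and an invertible output $u$ of $\bar\Sigma$ such that $(\Pi\bar x,u)$ solves (1) for every solution of $\bar\Sigma$. Every assignable target covers the plant, with $\Pi$ the first component of $\Theta^{-1}$.

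Given a cover, regard $u$ as the input of $\bar\Sigma$ and let $\mathbb S$ be the semigroup obtained for $u=0$. Then $\Pi\mathbb S_t=\mathbb T_t\Pi$. The restriction of $\mathbb S$ to $\ker\Pi$ is called the *fibre semigroup*. Two elementary properties are needed.

*Weighting.* Multiplying all signals by $e^{\omega t}$ adds $\omega$ to all generators, including that of the fibre semigroup. It preserves outputs, covers, assignability and control times. The weighted transport system is mapped back to (5) by $\chi\mapsto e^{-\omega z}\chi$. In the constructions below it therefore suffices to achieve exponential stability in order to achieve any decay rate.

*Composition.* If $\Sigma''$ covers $\Sigma'$ by $\Pi'$ and $\Sigma'$ covers $\Sigma$ by $\Pi$, then $\Sigma''$ covers $\Sigma$ by $\Pi\Pi'$. The new fibre semigroup leaves $\ker\Pi'$ invariant. Its restriction to this subspace and its quotient are the two given fibre semigroups. Being block triangular, it has a growth bound no larger than the larger of theirs.

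**Lemma 1 (Realization).** *If $\bar\Sigma$ covers an exactly controllable plant $\Sigma$, then it can be assigned to $\Sigma$. One can take $W=\ker\Pi$, with $A_c$ the generator of the fibre semigroup.*

*Proof.* Regard $u$ as the input of both systems. By weighting, assume that $\mathbb T$ and $\mathbb S$ are exponentially stable. An input history $p\in L^2(0,\infty;U)$ then generates states $\Phi p\in X$ and $\Psi p\in\bar X$, where $\Phi$ and $\Psi$ are bounded and
$$\Pi\Psi=\Phi,\qquad \Phi S_t=\mathbb T_t\Phi,\qquad \Psi S_t=\mathbb S_t\Psi .$$
As $\Phi$ is onto, it has a bounded right inverse $\Phi^\dagger$ with range $(\ker\Phi)^\perp$. Applying (F2) to $\ker\Phi$ gives an isometry $J$ with
$$\Phi^\dagger\Phi+JJ^*=I. \tag{6}$$

Given a solution of $\Sigma$, choose $p_0$ with $\Phi p_0=x(0)$ and put $p(t)=S_tp_0+1_{(0,t)}u^{[t]}$. Then $\Phi p(t)=x(t)$ and $S_\tau^*p(t+\tau)=p(t)$, with adjoints taken in $L^2(0,\infty)$. Since $J^*$ commutes with $S_\tau^*$, there is one signal $y$ on $\mathbb R$ with $J^*p(t)=y^{[t]}$ for all $t\ge0$.

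Replacing $p_0$ by $p_0+Jq$ adds $S_tq$ to $J^*p(t)$, which does not change $y$ on $(0,\infty)$. Hence, $y|_{(0,\infty)}$ depends on the solution only. It commutes with left shifts, because $p(t)$ is a valid choice of $p_0$ for the state $x(t)$. The choice $p_0=\Phi^\dagger x(0)$ gives (3). Thus, $y$ is an output of $\Sigma$.

The operator $R=\Psi\Phi^\dagger$ satisfies $\Pi R=I$, so $\Theta(x,w)=Rx+w$ is an isomorphism from $X\times W$ onto $\bar X$. Let $\bar x(0)=Rx(0)+w(0)$ and $p_0=\Phi^\dagger x(0)$, for which $J^*p_0=0$. By (6),
$$\bar x(t)=\mathbb S_tw(0)+\Psi p(t)=Rx(t)+\mathbb S_tw(0)+\Psi J\big(1_{(0,t)}y^{[t]}\big).$$
The operator $\Gamma=\Psi J$ maps into $W$ and satisfies $\Gamma S_t=\mathbb S_t\Gamma$. By (F1), $w=\bar x-Rx$ obeys a system (4). Therefore, $\Theta$ maps the extended system to $\bar\Sigma$ with input $u$. Returning to the input $\bar u$ is a static feedback. □

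Covers will be constructed from trajectories on the whole time axis. Let $\mathcal B$ be the space of solutions $b=(x,u)$ of (1) that lie in $L^2(\mathbb R;X\times U)$. Averaging (2) over the initial time gives
$$\|x(t)\|\le C\|b\|_{L^2(t-1,t)}. \tag{7}$$
Hence, $\mathcal B$ is a Hilbert space, $b\mapsto x(0)$ is bounded, and $x(t)\to0$ as $|t|\to\infty$.

Let $\mathcal B_+$ and $\mathcal B_-$ consist of the elements supported in $[0,\infty)$ and $(-\infty,0]$, respectively. Then $x(0)=0$ if and only if $b\in\mathcal B_-+\mathcal B_+$. For $\mathcal T_T(V)$, the input identifies $\mathcal B$, $\mathcal B_+$ and $\mathcal B_-$ with $L^2(\mathbb R;V)$, $L^2(0,\infty;V)$ and $L^2(-\infty,-T;V)$.

**Lemma 2 (Trajectory maps).** *Let $\Sigma$ and $\bar\Sigma$ be exactly controllable. Let $\mathcal G:\bar{\mathcal B}\to\mathcal B$ be bounded, commute with shifts and satisfy $\mathcal G\bar{\mathcal B}_\pm\subset\mathcal B_\pm$.*

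*(a) There are a bounded operator $\Pi$ and an output $u$ of $\bar\Sigma$ with $\mathcal G(\bar x,\bar u)=(\Pi\bar x,u)$. If $u$ is invertible, they form a cover.*

*(b) If $\mathcal G$ is an isomorphism and $\mathcal G\bar{\mathcal B}_+=\mathcal B_+$, then $u$ is invertible and the fibre semigroup is exponentially stable.*

*Proof.* (a) By exact controllability, each solution of $\bar\Sigma$ on $[0,t]$, $t\ge0$, has an extension $\bar b\in\bar{\mathcal B}$ that depends linearly and boundedly on $(\bar x(0),\bar u)$. Two extensions differ by an element of $\bar{\mathcal B}_-+S_t\bar{\mathcal B}_+$, whose image vanishes on $[0,t]$. So the restriction of $\mathcal G\bar b$ to $[0,t]$ does not depend on the extension. The case $t=0$ defines $\Pi$. By shift invariance, the state component of $\mathcal G\bar b$ is $\Pi\bar x$, and its input component is an output of $\bar\Sigma$. If this output is invertible, $\operatorname{ran}\Pi$ contains every reachable state of $\Sigma$, so $\Pi$ is onto.

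(b) Restricting the input to $(0,t)$ identifies $\mathcal B_+/S_t\mathcal B_+$ with $L^2(0,t;U)$, and likewise for $\bar\Sigma$. As $\mathcal G$ induces a bijection of these quotients, $u$ is invertible.

Let $\xi\in\ker\Pi$, and choose $\bar b$ with $\bar x(0)=\xi$. Then $\mathcal G\bar b=b_-+b_+$ with $b_\pm\in\mathcal B_\pm$. The element $\bar b-\mathcal G^{-1}b_+$ of $\bar{\mathcal B}$ has the state $\xi$ at time zero, and its output $u$ vanishes for $t>0$. Thus, $t\mapsto\mathbb S_t\xi$ is square integrable, and (F4) applies. □

Plants that are only null controllable are handled by a fictitious input $d$, which is set to zero at the end.

**Lemma 3 (Auxiliary input).** *If $\Sigma$ is quasi-contractive and null controllable in time $T_0$, then there are a space $Z$ and an admissible $B_d$ such that*
$$\hat\Sigma:\qquad \dot x=Ax+Bu+B_dd,\qquad d(t)\in Z, \tag{8}$$
*is exactly controllable in time $T_0$.*

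*Proof.* Use the norm in which $\|\mathbb T_t\|\le e^{\alpha t}$. The dissipation form $-2\operatorname{Re}\langle(A^*-\alpha)\varphi,\varphi\rangle$ on $D(A^*)$ is nonnegative. Let $Z$ be the associated Hilbert space, obtained by factoring out the null space and completing, and let $E:D(A^*)\to Z$ be the canonical map. Differentiating $\|e^{-\alpha t}\mathbb T_t^*\varphi\|^2$ gives
$$\|\varphi\|^2=e^{-2\alpha T_0}\|\mathbb T_{T_0}^*\varphi\|^2+\int_0^{T_0}e^{-2\alpha t}\|E\mathbb T_t^*\varphi\|^2dt .$$
By duality [20], $B_d=E^*$ is admissible. Null controllability means $\|\mathbb T_{T_0}^*\varphi\|^2\le C\int_0^{T_0}\|B^*\mathbb T_t^*\varphi\|^2dt$. Inserting this yields the observability inequality that is equivalent to exact controllability of (8). □

In Sections 3.2 and 3.3, $\Sigma$ is null controllable in a time $T_0<T$, and $\hat\Sigma$ is an exactly controllable system of the form (8). If $\Sigma$ itself is exactly controllable, take $Z=\{0\}$.

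### 3.2 Idea of homogenization

The extension in [8] gives all inputs the same travel time. Without characteristics, one can still give all inputs the same lifetime. For that, a signal is cut into short pieces, and each piece is followed by a null control that removes its effect by the age $T$. The result depends on where the cuts are made. Averaging over the position of the cuts restores time invariance.

For any system, let $\mathcal B_0\subset\mathcal B$ consist of the solutions supported in $[0,T]$, and define
$$\mathcal H:L^2(\mathbb R;\mathcal B_0)\to\mathcal B,\qquad \mathcal H\beta=\int_{\mathbb R}S_s\beta(s)\,ds, \tag{9}$$
first for compactly supported $\beta$. Only $s\in[t-T,t]$ contributes at time $t$, so the Cauchy–Schwarz inequality gives $\|\mathcal H\|\le\sqrt T$. The operator $\mathcal H$ commutes with shifts.

Put $h=(T-T_0)/2$. For $p\in L^2(0,h;U\times Z)$, let $\mathcal Ep\in\hat{\mathcal B}_0$ be the solution of (8) that starts from zero and has the following input:

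* on $(0,h)$, it is $(u,d)=p$;
* on $(h,2h)$, it is zero;
* on $(2h,T)$, $d=0$ and $u$ is the null control of minimal norm for $x(2h)$.

The operator $\mathcal E$ is bounded. For $\hat v=(v,d)\in L^2(\mathbb R;U\times Z)$, set
$$\mathcal G_1\hat v=\frac1h\int_{\mathbb R}S_s\,\mathcal E\big(\hat v(s+\cdot)|_{(0,h)}\big)\,ds. \tag{10}$$

**Lemma 4 (Averaging).** *The map $\mathcal G_1$ satisfies the assumptions of Lemma 2(a) and defines a cover of $\hat\Sigma$ by $\mathcal T_T(U\times Z)$. It leaves $d$ unchanged, and there is a linear operator $F$, defined on a subspace of the state space, such that along every solution*
$$u(t)=v(t)+F\chi(\cdot,t)\qquad\text{for almost all }t. \tag{11}$$

*Proof.* By (9), $\mathcal G_1$ is bounded and commutes with shifts. If $\hat v$ vanishes for $t<0$, only windows with $s>-h$ contribute to (10), and their null controls start at positive times. So $\mathcal G_1\hat v\in\hat{\mathcal B}_+$. If $\hat v$ vanishes for $t>-T$, only $s<-T$ contributes, so $\mathcal G_1\hat v\in\hat{\mathcal B}_-$.

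The initial pieces in (10) add up to $\hat v$. Hence, the input of $\mathcal G_1\hat v$ is $(v+\mathcal F\hat v,d)$, where $\mathcal F\hat v$ is the average of the null controls. The null control of the window $(s,s+h)$ is supported in $[s+2h,s+T]$. It meets $(t,t+h)$ only if $t-T<s<t-h$. Therefore, $\mathcal F\hat v$ on $(t,t+h)$ depends only on $\hat v$ on $(t-T,t)$, that is,
$$(\mathcal F\hat v)(t+\cdot)|_{(0,h)}=\Xi\chi(\cdot,t)$$
with a bounded operator $\Xi$. Consequently, $v=u-\mathcal F\hat v$ can be solved uniquely in steps of length $h$, and the output $(u,d)$ is invertible. Finally, put $F\chi=\lim_{\eta\downarrow0}\eta^{-1}\int_0^\eta(\Xi\chi)(\sigma)\,d\sigma$ wherever the limit exists. Then (11) follows from Lebesgue's differentiation theorem. □

### 3.3 Derivation of a stable extension

Lemma 4 says nothing about the stability of the fibre semigroup. To obtain it, all elements of $\mathcal B_0$ are used to generate trajectories, and the redundancy is removed afterwards.

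**Lemma 5 (Stable cover).** *The operator $\mathcal H$ of $\Sigma$ is onto. Moreover, for every $\omega$ there are a space $V$ and a cover of $\hat\Sigma$ by $\mathcal T_T(V\times Z)$ that leaves $d$ unchanged and whose fibre semigroup has growth bound less than $-\omega$.*

*Proof.* Let $b=(x,u)\in\mathcal B$. Denote by $b^s\in\mathcal B$ the solution that agrees with $b$ up to time $s$, continues with the null control of minimal norm for $x(s)$, and vanishes after $s+T_0$. It depends continuously on $s$. By (7), it tends to $b$ as $s\to\infty$ and to $0$ as $s\to-\infty$.

With $\delta=T-T_0$, the element $\beta(s)=\delta^{-1}S_{-s}(b^{s+\delta}-b^s)$ belongs to $\mathcal B_0$, and
$$\|\beta(s)\|\le C\big(\|x(s)\|+\|x(s+\delta)\|+\|b\|_{L^2(s,s+\delta)}\big).$$
Thus, $\beta\in L^2(\mathbb R;\mathcal B_0)$. Telescoping gives
$$\int_{-r}^rS_s\beta(s)\,ds=\frac1\delta\int_r^{r+\delta}b^s\,ds-\frac1\delta\int_{-r}^{-r+\delta}b^s\,ds\ \longrightarrow\ b\qquad(r\to\infty).$$
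Hence, $\mathcal H\beta=b$, and $\mathcal H$ is onto.

For the second claim, assume $\omega=0$ by weighting. Since $\mathcal H$ is onto,
$$\|b\|_*=\min\{\|\beta\|:\mathcal H\beta=b\}$$
is an equivalent, shift-invariant Hilbert norm on $\mathcal B$, and the compactly supported solutions are dense in $\mathcal B$. So (F3) applies. It provides a unitary map $\mathcal G_2:L^2(\mathbb R;V)\to(\mathcal B,\|\cdot\|_*)$ that commutes with shifts and maps $L^2(0,\infty;V)$ onto $\mathcal B_+$.

The essential point is that $\mathcal G_2$ still has memory $T$. Let $v$ be supported in $(-\infty,0]$. Then $b=\mathcal G_2v$ is orthogonal to $\mathcal B_+$ in the new inner product. Let $\beta\in(\ker\mathcal H)^\perp$ be its preimage under $\mathcal H$. Every $\gamma\in L^2(0,\infty;\mathcal B_0)$ satisfies $\mathcal H\gamma\in\mathcal B_+$, so
$$\langle\beta,\gamma\rangle=\langle b,\mathcal H\gamma\rangle_*=0 .$$
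Thus, $\beta$ is supported in $(-\infty,0]$, and $b$ is supported in $(-\infty,T]$. Shifting shows that $\mathcal G_2$ maps $L^2(-\infty,-T;V)$ into $\mathcal B_-$.

Finally, identify $\mathcal B$ with the subspace $d=0$ of $\hat{\mathcal B}$ and put
$$\mathcal G(v,d)=\mathcal G_2v+\mathcal G_1(0,d).$$
This is an isomorphism onto $\hat{\mathcal B}$. Indeed, $d$ is read off from $\hat b\in\hat{\mathcal B}$, and then $v=\mathcal G_2^{-1}(\hat b-\mathcal G_1(0,d))$. These formulas show that $\mathcal G$ maps $L^2(0,\infty)$ onto $\hat{\mathcal B}_+$ and $L^2(-\infty,-T)$ into $\hat{\mathcal B}_-$. Lemma 2(b) completes the proof. □

### 3.4 Result of the homogenization

**Theorem 1 (Transport form).** *Let $\Sigma$ be a system (1) and $T>0$.*

*(i) If $\Sigma$ is exactly controllable in a time $T_0<T$, then $\mathcal T_T(U)$ can be assigned to it. Conversely, if $\mathcal T_T(U)$ can be assigned, then $\Sigma$ is exactly controllable in time $T$.*

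*(ii) If $\Sigma$ is quasi-contractive and null controllable in a time $T_0<T$, then $\mathcal T_T(U,Z)$ can be assigned to it for some $Z$. Conversely, if $\mathcal T_T(U,Z)$ can be assigned, then $\Sigma$ is quasi-contractive and null controllable in time $T$.*

*(iii) In both existence statements, one may require either that the extension has a prescribed decay rate or that the feedback has the form (11).*

*Proof.* Take $Z=\{0\}$ in (i), and take $Z$ from Lemma 3 in (ii). Apply Lemma 1 to the cover of $\hat\Sigma$ from Lemma 4 or Lemma 5, and set $d=0$. The extension of $\hat\Sigma$ becomes an extension of $\Sigma$ with the same $A_c$, and the channels in $Z$ become unactuated. Since $(v,d)\mapsto(u,d)$ is bijective on each time interval $(0,t)$, so is $v\mapsto u$ for $d=0$. The feedback is therefore invertible, and $V$ can be identified with $U$. This proves the existence statements and (iii).

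For the converse statements, let $\mathcal T_T(U,Z)$ cover $\Sigma$. Every $x(0)$ equals $\Pi\chi(\cdot,0)$ for some initial state, and $v=0$ gives $x(T)=0$. If $Z=\{0\}$, every state of (5) is reached from zero in time $T$, and hence so is every state of $\Sigma$.

It remains to prove quasi-contractivity. Let $v$ be the input of (5) along the solution $\mathbb S_t\chi_0$, for which $u=0$. By (3) and time invariance,
$$\|\chi_0\|_\alpha^2=\|\chi_0\|^2+\int_0^\infty e^{-2\alpha t}\|v(t)\|^2dt$$
is an equivalent Hilbert norm for large $\alpha>0$. From $\|\mathbb S_t\chi_0\|^2\le\|\chi_0\|^2+\|v\|^2_{L^2(0,t)}$, it follows that $\|\mathbb S_t\chi_0\|_\alpha\le e^{\alpha t}\|\chi_0\|_\alpha$. As $\Pi\mathbb S_t=\mathbb T_t\Pi$, the same bound holds for $\mathbb T$ in the quotient norm on $X$. □

**Remark 2.** In case (i), every plant state is a bounded linear function of $v$ on a window of length $T$, and $v$ is free. In this sense, $v$ plays the role of a flat output of the extended system. Its delayed copy $\chi(T,t)=v(t-T)$ is a completely decoupled output. Any two closed-loop solutions with the same $v$ coincide for $t\ge T$. △

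## 4 Dynamic state feedback controllers

The transport form serves as an intermediate system for assigning other targets. First, a general class of assignable targets is identified. Then, the results are applied to specific PDEs.

### 4.1 Assignment of general target systems

A target $\bar\Sigma$ is said to *store its input for the time $T$* if its input map is bounded below,
$$\|\bar\Phi_T\bar u\|\ge c\|\bar u\|_{L^2(0,T;U)}. \tag{12}$$
This is the counterpart of exact controllability, with left invertibility of the input map in place of right invertibility. It is preserved by weighting, and it passes from a system to every system that covers it.

**Lemma 6 (Stored inputs).** *Let $\bar\Sigma$ satisfy (12), and let $0<T_1<T$. Then $\bar\Sigma$ covers $\mathcal T_{T_1}(U)$. If $\bar\Sigma$ is exactly controllable in some time, the growth bound of the fibre semigroup can be made less than any given $-\omega$.*

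*Proof.* Put $h=T-T_1$, and let $L:\bar X\to L^2(0,T;U)$ be a bounded left inverse of $\bar\Phi_T$. For a solution of $\bar\Sigma$ on $[0,\infty)$, define
$$v=\frac1h\int_{-T}^\infty S_s\big[1_{(0,h)}L\bar x(s+T)\big]\,ds\qquad\text{on }(-T_1,\infty). \tag{13}$$
At a time $t>-T_1$, exactly the values $s\in(t-h,t)$ contribute. Hence, (13) commutes with left shifts. For $\bar u=0$, it depends boundedly on $\bar x(0)$ on every finite interval.

For $\bar x(0)=0$, extend the solution by zero to negative times. Then $L\bar x(s+T)=\bar u(s+\cdot)+L\bar{\mathbb T}_T\bar x(s)$ on $(0,T)$, and therefore
$$v=\bar u+\mathcal K\bar u,\qquad \mathcal K\bar u=\frac1h\int_0^\infty S_s\big[1_{(0,h)}L\bar{\mathbb T}_T\bar x(s)\big]\,ds .$$
In particular, $v=0$ on $(-T_1,0)$. On bounded time intervals, admissibility gives
$$\|\mathcal K\bar u\|_{L^2(0,t)}\le C\int_0^t\|\bar u\|_{L^2(0,s)}\,ds .$$
So $v$ is an output. It is invertible, because $\|\mathcal K^n\|\le(Ct)^n/n!$ on $L^2(0,t;U)$.

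By linearity, $v$ on $(-T_1,0)$ depends on $\bar x(0)$ only. Time invariance then gives $v^{[t]}|_{(0,T_1)}=\Pi\bar x(t)$ with a bounded operator $\Pi$. This operator is onto, since $v|_{(0,T_1)}$ can be prescribed. The first claim follows.

Now let $\bar\Sigma$ be exactly controllable, and assume $\omega=0$ by weighting. For a history $p$ supported in $[0,T]$, let $\bar\Phi p$ be the state it generates from zero, so that $\|\bar\Phi p\|\ge c\|p\|$. Let $P$ be the orthogonal projection onto the orthogonal complement of the closed subspace $\bar\Phi L^2(0,T_1;U)$. It is claimed that
$$\|\bar b\|_*^2=\int_{\mathbb R}\|P\bar x(t)\|^2dt \tag{14}$$
defines an equivalent norm on $\bar{\mathcal B}$.

Write $\bar x(t)=\bar\Phi p(t)+e(t)$ with $e=P\bar x$ and $p(t)\in L^2(0,T_1;U)$. By (2),
$$\bar\Phi\big(p(t+h)-S_hp(t)-1_{(0,h)}\bar u^{[t+h]}\big)=\bar{\mathbb T}_he(t)-e(t+h).$$
The argument of $\bar\Phi$ is supported in $[0,T]$, so its norm is at most $C(\|e(t)\|+\|e(t+h)\|)$. Fix an integer $N$ with $Nh\ge T$. Shifting and adding $N$ such terms yields
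$$\big\|p(t+Nh)-S_{Nh}p(t)-1_{(0,Nh)}\bar u^{[t+Nh]}\big\|\le C\sum_{j=0}^N\|e(t+jh)\| .$$
On $z>(N-1)h\ge T_1$, the first term on the left vanishes. There, the other two have disjoint supports and the norms $\|p(t)\|$ and $\|\bar u\|_{L^2(t,t+h)}$. Hence,
$$\|\bar x(t)\|+\|\bar u\|_{L^2(t,t+h)}\le C\sum_{j=0}^N\|e(t+jh)\| .$$
Squaring and integrating over $t$ proves the claim.

The first part of Lemma 5, applied to $\bar\Sigma$ with a sufficiently large time, shows that compactly supported solutions are dense in $\bar{\mathcal B}$. So (F3) gives a unitary map $\mathcal G:(\bar{\mathcal B},\|\cdot\|_*)\to L^2(\mathbb R;V)$ that commutes with shifts and maps $\bar{\mathcal B}_+$ onto $L^2(0,\infty;V)$.

Elements of $S_{-T_1}\bar{\mathcal B}_+$ satisfy $P\bar x(t)=0$ for $t\le0$, while elements of $\bar{\mathcal B}_-$ satisfy $P\bar x(t)=0$ for $t\ge0$. These two subspaces are thus orthogonal with respect to (14), which means $\mathcal G\bar{\mathcal B}_-\subset L^2(-\infty,-T_1;V)$. By Lemma 2(b), $\bar\Sigma$ covers $\mathcal T_{T_1}(V)$ with an exponentially stable fibre semigroup, and $V$ is isomorphic to $U$. □

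**Theorem 2 (Assignable targets).** *Let $\Sigma$ and $\bar\Sigma$ have the same input space $U$, and let $\bar\Sigma$ store its input for a time $T>T_0$.*

*(i) If $\Sigma$ is exactly controllable in time $T_0$, then $\bar\Sigma$ can be assigned to $\Sigma$.*

*(ii) If $\Sigma$ is quasi-contractive and null controllable in time $T_0$, then the direct sum of $\bar\Sigma$ and an unactuated transport system with delay less than $T$ can be assigned to $\Sigma$.*

*(iii) If $\bar\Sigma$ is exactly controllable in some time, the extension in (i) and (ii) can be given any decay rate.*

*Conversely, a target that can be assigned to every plant with input space $U$ that is exactly controllable in time $T_0$ stores its input for the time $T_0$.*

*Proof.* Choose $T_1\in(T_0,T)$, and choose $Z$ as in the proof of Theorem 1. By Lemma 5, $\mathcal T_{T_1}(U)\oplus\mathcal T_{T_1}(Z)$ covers $\hat\Sigma$. By Lemma 6, this system is in turn covered by $\bar\Sigma\oplus\mathcal T_{T_1}(Z)$. Both covers leave $d$ unchanged. Composing them, applying Lemma 1 and setting $d=0$ proves (i) and (ii). The growth bound for composed covers gives (iii). For the converse, take the plant $\mathcal T_{T_0}(U)$, which stores its input for the time $T_0$. □

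Two systems are called *static feedback equivalent* if Definition 1 holds with $W=\{0\}$.

**Corollary 1 (Dynamic equivalence).**

*(a) Two exactly controllable systems have static feedback equivalent extensions if and only if their input spaces have the same dimension.*

*(b) Every quasi-contractive, null controllable system has an extended system $(A_e,B_e)$ that is static feedback equivalent to $(A_e-\lambda,B_e)$ for every real $\lambda$.*

*Proof.* For (a), apply Theorem 1(i) to both systems with the same $T$, and recall that a static feedback preserves the dimension of the input space. For (b), use Theorem 1(ii) and the invariance of (5) under weighting. □

Part (b) is the type of equivalence sought in Fredholm backstepping [9]. After a dynamic extension, it holds without spectral assumptions.

### 4.2 Hyperbolic and parabolic PDEs

Consider the class studied in [8],
$$\partial_tx=\Lambda(z)\partial_zx+A(z)x,\qquad x_+(0,t)=Q_0x_-(0,t),\qquad x_-(1,t)=Q_1x_+(1,t)+u(t), \tag{15}$$
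under the assumptions made there. It has $n_-$ components moving to the left and $n_+$ moving to the right, with transport times $\tau_i^-$ and $\tau_i^+$.

*Hyperbolic plants.* System (15) is quasi-contractive in an $L^2$-norm whose weights are sufficiently large at the outflow boundaries. It is null controllable in the time $\max_i\tau_i^-+\max_i\tau_i^+$, which is the total delay of the homogenized system in [8]. So Theorem 1(ii) applies for every $Q_0$.

If $\operatorname{rank}Q_0=n_+$, then (15) is exactly controllable. Its minimal control time is known explicitly and is often smaller than the above sum [11, 12]. Theorem 1(i) achieves every delay above this minimal time. Since full actuation is not used, the theorem applies equally to exactly controllable underactuated systems, networks and PDE-ODE systems.

*Hyperbolic targets.* Every system (15) stores its input for the time $\min_i\tau_i^-$. Indeed, the Volterra transformation in [8, Sec. 3.1] makes it static feedback equivalent to transport equations that are coupled only through $x_-(0,t)$. Starting from zero, this boundary value vanishes until the time $\min_i\tau_i^-$, so the transformed state contains a rescaled copy of the new input.

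By Theorem 2, any plant with $n_-$ inputs that is exactly controllable in a time $T_0<\min_i\tau_i^-$ can be given the dynamics (15), with arbitrary $A(z)$, $Q_0$ and $Q_1$. The targets in [8, Sec. 4.1] have homogenized velocities and $\operatorname{rank}Q_0=n_-$. They are equivalent to pure transport with an injective reflection, so they store their input for the longer time $\tau^-+\tau^+$. This relates the rank condition in [8] to (12).

*Several space dimensions.* Let $\Omega$ be a smooth, bounded, connected domain with Dirichlet control on a nonempty open part $\Gamma_0$ of its boundary, so that $U=L^2(\Gamma_0)$. Under the geometric control assumptions of [1], the wave equation is exactly controllable in $L^2(\Omega)\times H^{-1}(\Omega)$. It can therefore be transformed into $\mathcal T_T(U)$ for every $T$ above its control time.

The heat equation generates a contraction semigroup on $H^{-1}(\Omega)$ and is null controllable in every positive time [14]. It can be transformed into $\mathcal T_T(U,Z)$ for every $T>0$. In both cases, the extension can have any decay rate.

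## 5 Examples

### 5.1 An explicit extension

Consider the Schrödinger equation $\partial_tx=i\partial_z^2x$ on $(0,\pi)$ with $\partial_zx(0,t)=iu(t)$ and $\partial_zx(\pi,t)=0$. The coefficients $x_k=\int_0^\pi x\cos(kz)\,dz$, $k\ge0$, satisfy $\dot x_k=-ik^2x_k+u$. Let the extension supply the missing integer frequencies,
$$\dot w_n=-inw_n+u,\qquad n\in\mathbb Z\setminus\{0,1,4,9,\dots\}.$$
By Parseval's identity,
$$\chi(z,t)=\frac1{2\pi}\Big(\sum_kx_k(t)e^{ik^2z}+\sum_nw_n(t)e^{inz}\Big)$$
is an isomorphism from $L^2(0,\pi)\times\ell^2$ onto $L^2(0,2\pi)$. It maps the extended system to $\partial_t\chi=-\partial_z\chi$ with $\chi(0,t)=\chi(2\pi,t)+u(t)$. The feedback $u=v-\chi(2\pi,t)$ yields $\mathcal T_{2\pi}(\mathbb C)$.

This extension is only marginally stable. As the plant is exactly controllable in every positive time [20, Ch. 8], Theorem 1 also provides extensions with arbitrarily short delay and arbitrarily fast decay.

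### 5.2 Minimal time and endogenous feedback

On the complex space $X=\ell^2(\mathbb Z)$, consider
$$\dot x_k=i\lambda_kx_k+u,\qquad \lambda_k=k-\tfrac18\operatorname{sgn}k. \tag{16}$$
By Kadec's $1/4$-theorem [23], the functions $e^{i\lambda_kt}$ form a Riesz basis of $L^2(0,2\pi)$. So $\Phi_{2\pi}$ is an isomorphism, and (16) is exactly controllable in the minimal time $2\pi$.

**Proposition 1 (Sharpness).** *If $\mathcal T_T(\mathbb C)$ is assigned to (16), then $T>2\pi$ and $A_c$ has an eigenvalue.*

*Proof.* For $s\in\mathbb C$, consider the solution $\chi=e^{s(t-z)}$, $v=e^{st}$. By time invariance, $u=D(s)e^{st}$ and $x=N(s)e^{st}$, with $D$ and $N$ entire. Then (16) gives
$$(s-i\lambda_k)N_k(s)=D(s), \tag{17}$$
so $D(i\lambda_k)=0$ for all $k$. Applying (3) on $(0,1)$ to the output $u$, and then to the output $v$ of the inverted system, gives
$$|D(s)|\le Ce^{T\max(0,-\operatorname{Re}s)},\qquad |D(s)|\ge c\quad\text{for large real }s. \tag{18}$$

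Let $n(r)$ count the zeros of $D$ in $|s|\le r$. Jensen's formula and (18) give $\int_1^Rn(r)r^{-1}dr\le TR/\pi+O(1)$. On the other hand, $n(r)\ge1+2\lfloor r+\frac18\rfloor$, so this integral is at least $2R+\frac14\log R+O(1)$. Hence, $T>2\pi$.

Suppose that $A_c$ has no eigenvalue. Then $N$ and $D$ have no common zero $s$, since such a zero would give a solution with $x=0$, $u=0$ and $w=e^{st}w(0)\neq0$. By (17), the zeros of $D$ are therefore exactly the points $i\lambda_k$, and they are simple. Hadamard's factorization theorem gives
$$D(s)=e^{a+bs}\,s\prod_{k\ge1}\Big(1+\frac{s^2}{\lambda_k^2}\Big).$$
For real $s$, the product equals $\Gamma(\frac78)^2/|\Gamma(\frac78+is)|^2$. By Stirling's formula, $|D(s)|\sim c\,s^{1/4}e^{(\pi+\operatorname{Re}b)s}$ as $s\to+\infty$. This contradicts (18) for every $b$. □

Thus, the strict inequality $T_0<T$ in Theorem 1 cannot be dropped, and a static feedback does not suffice. Moreover, an eigenvalue of $A_c$ gives a controller motion that never vanishes while the plant is at rest. For (16), the controller state is therefore never a function of the plant trajectory, i.e., the extension is necessarily exogenous. Theorem 1(iii) provides a substitute for endogeneity: two controller motions over the same plant trajectory approach each other at any prescribed exponential rate.

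### 5.3 Necessity of the common delay

Consider, on $z\in(0,1)$,
$$\partial_tx_1=2\partial_zx_1,\qquad \partial_tx_2=\partial_zx_2+e^{-z^2}x_1,\qquad x(1,t)=u(t)\in\mathbb R^2. \tag{19}$$
The transport times are $\frac12$ and $1$. Choosing first $u_1$ and then $u_2$ shows exact controllability in time $1$, which is minimal [11, 12].

**Proposition 2 (Common delay).** *If two decoupled transport equations, each with its own input, are assigned to (19), then both delays are at least $1$.*

*Proof.* Otherwise, a short pulse in the faster channel produces a solution of (19) with $x(\cdot,0)=x(\cdot,\theta)=0$ for some $\theta\in(\frac12,1)$. By invertibility of the feedback, $u\ne0$ on $(0,\theta)$.

From $x_1(\cdot,\theta)=0$, the input $u_1$ is supported in $[0,\theta-\frac12]$. Integrating the second equation along $z=\zeta-t$, $0\le t\le\theta$, gives
$$\int_{\mathbb R}e^{-(2\zeta-1-2\sigma)^2}u_1(\sigma)\,d\sigma=0,\qquad \zeta\in(\theta,1).$$
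By analyticity, this holds for all real $\zeta$. As the Fourier transform of a Gaussian has no zeros, $u_1=0$. Then $x_2(\cdot,\theta)=0$ and $\theta<1$ imply $u_2=0$, a contradiction. □

Slowing all channels down to the slowest one, as is done in [8], is therefore unavoidable for this plant.

## 6 Concluding remarks

For linear systems on Hilbert spaces with an admissible control operator, homogenization by dynamic extension is governed by controllability and does not require a hyperbolic structure. Exact controllability is equivalent to the existence of a pure transport form. Null controllability and quasi-contractivity are together equivalent to a transport form with unactuated channels. A target can be assigned to an exactly controllable plant whenever it stores its input for longer than the plant's control time.

This generality has a price. The extension is in general not a local PDE, the feedback may be unbounded, and no robustness with respect to small delays is claimed. For (15), the design in [8] remains more explicit. The parametrization (10) requires only open-loop null controls, whereas the stable extension also involves a spectral factorization. Their numerical approximation is left open, as is the question of which nonlinear PDEs admit a transport form.
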